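\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Lu}{L_{\rm up}}
\newcommand{\Ld}{L_{\rm down}}
\newcommand{\Tu}{T_{\rm up}}
\newcommand{\Td}{T_{\rm down}}

\begin{document}
\title{Optimal Communication Loads of Distributed Multi-Task Learning for Almost All Global Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed multi-task learning (DMTL), workers communicate through a server so that each obtains its own model, a non-linear function of all local update values. Cheng, Wang, Zhang and Wu gave the minimum uplink and downlink loads under three restrictions: the data placement satisfies a combinatorial condition, every worker reconstructs all local update values, and there is one round of communication. We remove all three restrictions for almost all global update functions, as the update length tends to infinity. For one round, when no worker stores the whole dataset, we show that the minimum uplink is exactly that of full reconstruction, even if each model is a single symbol. For models whose length is proportional to the update length, we determine the entire uplink--downlink region for every placement, both for one round and for any number of rounds. The minimum downlink load is a weighted Hirsch index of the numbers of missing batches. Two rounds attain everything that is possible with more, and a strong converse holds. On the example of Cheng et al., with models as long as the updates, their pair $(10/3,3)$ is replaced by the two optimal pairs $(3,3)$ and $(5,2)$.
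\end{abstract}

\section{Introduction}
Distributed learning spreads computation over many workers, and its speed is often limited by what they must exchange. When data batches are stored more than once, coding can turn this redundancy into a reduction of traffic, as Li et al. showed for MapReduce \cite{LMYA}.

Hu et al. \cite{Hu1,Hu2} brought this idea to distributed multi-task learning (DMTL), where the global update is non-linear and each worker wants a different model. Their schemes are optimal for symmetric placements. Cheng et al. \cite{CWZW} extended optimality to a class of heterogeneous placements, and Zhang et al. \cite{ZWCSC} later gave bounds for linear demands under arbitrary placements. The schemes in \cite{Hu1,Hu2,CWZW} handle non-linearity by delivering all local update values to all workers. Under this \emph{full-recovery} requirement, the uplink is an instance of communication for omniscience \cite{CN}, also called cooperative data exchange \cite{ESS}. Its optimum is known for every placement \cite{CW,MPEGR,DCZKS}.

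A worker, however, needs only its own model, and the converse bounds above do not cover schemes that use this fact. Related function computation problems have been studied for two nodes joined by a relay \cite{RD}. The broadcast step alone has been studied for two users \cite{SJ}, for generic linear demands \cite{YJ}, and, through graph-theoretic bounds, for non-linear demands \cite{MKD}. For two terminals it is classical that computing a function can be as costly as sending the data \cite{Yao,AC}. To our knowledge, the optimal loads were not known for $K$ workers with overlapping data and individual non-linear demands.

In this paper we determine them for almost every global update, with the system fixed and the update length tending to infinity. Our contributions are the following.
\begin{itemize}
\item We strengthen the optimality in \cite[Theorem 1]{CWZW} from full-recovery schemes to all one-round schemes, on every placement in which no worker stores everything. Not one uplink symbol can be saved. Not one downlink symbol can be saved either, unless essentially all the data is uploaded.
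\item For models of length proportional to the update length, we find the complete one-round region. It has at most two corner points. At the new one, the models sent to some workers also serve as hash values from which the other workers decode all the data.
\item For the same model lengths and every placement, we find the complete region for any number of rounds, with adaptive scheduling allowed. Two rounds suffice, and outside the region the fraction of correctly handled inputs tends to zero. This decides when the loads of \cite{CWZW} are optimal among all such schemes.
\end{itemize}

Section \ref{sec:model} describes the system and the known results. Section \ref{sec:main} states our theorems and illustrates them. Section \ref{sec:proof} proves them, and Section \ref{sec:end} concludes.

We write $[n]=\{1,\ldots,n\}$, and $\F$ for the field of order $q$. For $\cA\subseteq[K]$ and a nonnegative vector $\ba\in\mathbb{R}^K$, let $\cA^c=[K]\setminus\cA$, $a(\cA)=\sum_{k\in\cA}a_k$ and $\|\ba\|=a([K])$. The all-one vector is $\mathbf 1$, and a maximum over an empty set is $0$. We denote the quadrant $\{(x',y')\mid x'\ge x,\ y'\ge y\}$ by $Q(x,y)$ and call $(x,y)$ its corner.

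\section{Problem Formulations}\label{sec:model}
We first define the schemes that we compare and then recall what is known under full recovery.

\subsection{The Distributed Multi-Task Learning System}
A $(K,N;\{\cZ_k\})$ DMTL system has a server, $K\ge2$ workers and $N$ data batches. Worker $k$ stores the batches indexed by $\cZ_k\subseteq[N]$, where $r_k=|\cZ_k|$ and $\bigcup_k\cZ_k=[N]$. Batch $n$ yields a local update value $\bv_n\in\F^E$, so worker $k$ knows $\cV_k=(\bv_n)_{n\in\cZ_k}$. The server has no data. We call $\bv=(\bv_1,\ldots,\bv_N)$ the \emph{input}. It ranges over $\Omega=\F^{NE}$, a set of size $M=q^{NE}$.

A \emph{global update} is a tuple $\phi=(\phi_1,\ldots,\phi_K)$ of maps $\phi_k:\Omega\to\F^{m_k}$. Worker $k$ wants its model $\omega_k=\phi_k(\bv)$. For $\cJ\subseteq[K]$, put $\phi_\cJ=(\phi_k)_{k\in\cJ}$. A \emph{one-round scheme} has two parts.
\begin{itemize}
\item \textbf{Uplink Process}: Worker $k$ sends $\bX_k=\psi_k(\cV_k)\in\F^{T_k}$ to the server. The uplink length is $\Tu=\sum_kT_k$.
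\item \textbf{Downlink Process}: The server broadcasts $\bX=\psi(\bX_1,\ldots,\bX_K)\in\F^{\Td}$, and worker $k$ outputs $\varphi_k(\bX,\cV_k)$.
\end{itemize}
All these maps are arbitrary and may depend on $\phi$. The scheme is \emph{correct on} $\bv$ if every worker $k$ outputs $\phi_k(\bv)$. It has \emph{full recovery} if $(\bX,\cV_k)$ determines $\bv$ for every $k$, which is the requirement in \cite{CWZW}. The loads are $\Lu=\Tu/E$ and $\Ld=\Td/E$.

An \emph{interactive scheme} sends one symbol of $\F$ per step. A scheduling rule names the sender of step $\tau$, or stops the scheme, as a function of $\tau$ and the string broadcast so far. The \emph{view} of worker $k$ consists of $\cV_k$ and that string. A worker's symbol goes to the server and is a function of $\tau$ and its view. A server's symbol is broadcast and is a function of $\tau$ and the uplink string so far. Each output is a function of the worker's final view. Here $\Tu$ and $\Td$ are the largest numbers of uplink and downlink symbols over all inputs. A \emph{two-round scheme} is the special case in which the two processes above are run twice with fixed lengths.

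Throughout, the system and $q$ are fixed and $E\to\infty$. A property holds for \emph{almost every} $\phi$ if the fraction of global updates having it tends to one. Equivalently, it holds with probability tending to one when all values $\phi_k(\bv)$ are independent and uniform.

Unless stated otherwise, $m_k=\lceil\mu_kE\rceil$ for fixed numbers $\mu_k>0$. A pair $(\Lu,\Ld)$ is \emph{achievable} if, for each $\epsilon>0$, almost every $\phi$ has a scheme that is correct on all inputs and has loads at most $\Lu+\epsilon$ and $\Ld+\epsilon$. Let $\cR_1$, $\cR_2$ and $\cR_\infty$ be the sets of pairs achievable by one-round, two-round and interactive schemes.

\subsection{Existing Results}
Let $u_\cA=N-|\bigcup_{k\in\cA}\cZ_k|$ be the number of batches stored by no worker in $\cA$. Write $u_k=N-r_k$, and let $u_{\min}$ and $u_{\max}$ be the smallest and largest $u_k$. Put $d_k=N+(K-1)r_k-\sum_ir_i$. In this notation the condition of \cite{CWZW} reads
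\begin{center}
\textbf{Condition 1:} $(K-1)u_\cA\le d(\cA^c)$ for every nonempty $\cA\subseteq[K]$.
\end{center}

\begin{lemma}[Optimal scheme in \cite{CWZW}]\rm\label{lem:source}
Under Condition 1, for $q$ large enough and $E$ divisible by $K-1$, the minimum loads of one-round full-recovery schemes are $\frac{KN-\sum_kr_k}{K-1}$ and $u_{\max}$, and one scheme attains both. \hfill$\square$
\end{lemma}

For nonempty $\cB\subseteq[K]$, define
\begin{equation}\label{eq:LP}
L(\cB)=\min\big\{\|\ba\|\ \big|\ \ba\ge\mathbf 0,\ a(\cA^c)\ge u_\cA\text{ whenever }\cA\cap\cB\neq\emptyset\big\},\qquad L_0=L([K]).
\end{equation}
This is the omniscience program of \cite{CN}. Assigning each batch to one worker that stores it shows that $L_0\le N$.

\begin{lemma}[Omniscience rates \cite{DCZKS}]\rm\label{lem:CO}
We have $L_0=\max_\Pi\frac{1}{|\Pi|-1}\sum_{\cA\in\Pi}u_\cA$, where $\Pi$ runs over the partitions of $[K]$ into at least two nonempty sets. For every $E$ there are nonnegative integers $T_k$ with sum $\lceil EL_0\rceil$ such that $T(\cA^c)\ge Eu_\cA$ for all nonempty $\cA$. \hfill$\square$
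\end{lemma}

\begin{remark}\rm
Under Condition 1, the vector $(d_k/(K-1))_k$ and the partition into singletons show that $L_0$ is the uplink load in Lemma \ref{lem:source}. In \cite{CWZW} the condition is printed only for $\cA=[k]$, but the proof there uses other subsets too, and they are needed. The placement $\cZ_1=\cZ_3=\{1\}$, $\cZ_2=\cZ_4=\{2\}$ satisfies the printed inequalities, yet it has $L_0=2>4/3$.

Lemma \ref{lem:CO} and standard linear network coding give the full-recovery optimum $(L_0,u_{\max})$ for every placement. We regard this as known and use it as our baseline.
\end{remark}

\section{Main Results}\label{sec:main}
We state the optimal loads, compare them numerically with Lemma \ref{lem:source}, and work through an example.

\subsection{Optimality Results}
Two quantities govern the answer. For uplink rates $\ba\ge\mathbf 0$ and a downlink rate $b\ge0$, the \emph{deficiency} of worker $k$ is
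\begin{equation}\label{eq:delta}
\delta_k(\ba,b)=\max\Big\{u_k-b,\ \max_{\cA\ni k}\big(u_\cA-a(\cA^c)\big)\Big\}.
\end{equation}
It measures how much of the input worker $k$ still lacks after one round at these rates. It is nonnegative, as $\cA=[K]$ shows. We write $\bd=(\delta_1,\ldots,\delta_K)$ and call $(\ba,b)$ \emph{admissible} if $\delta_j(\ba,b)=0$ for at least one $j$. For $\bx\ge\mathbf 0$, define
\begin{equation}\label{eq:H}
H(\bx)=\min_{\cJ\subseteq[K]}\max\Big\{\mu(\cJ),\ \max_{k\notin\cJ}x_k\Big\},\qquad h=H(u_1,\ldots,u_K).
\end{equation}
The function $H$ is nondecreasing, and $H(\bx+s\mathbf 1)\le H(\bx)+s$ for $s\ge0$. If all $\mu_k=1$, then $h$ is the Hirsch index of the $u_k$, that is, the largest integer $n$ such that at least $n$ workers each miss at least $n$ batches.

\begin{theorem}[One round]\rm\label{th:one}
Consider any DMTL system with $r_k<N$ for all $k$.
\begin{itemize}
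\item[(a)] Let the lengths $m_k\ge1$ be arbitrary. For almost every $\phi$, every one-round scheme that is correct on more than $9/10$ of the inputs satisfies $\Tu\ge\lceil EL_0\rceil$. It also satisfies $\Td\ge Eu_{\max}$, unless $\Tu>NE-2\log_qE$. If $q>K$, a linear full-recovery scheme has $\Tu=\lceil EL_0\rceil$ and $\Td=Eu_{\max}$.
\item[(b)] For $m_k=\lceil\mu_kE\rceil$ with $\mu_k>0$, we have $\cR_1=Q(L_0,u_{\max})\cup Q(N,h)$. \hfill$\square$
\end{itemize}
\end{theorem}

\begin{theorem}[Any number of rounds]\rm\label{th:many}
For every DMTL system and $m_k=\lceil\mu_kE\rceil$ with $\mu_k>0$,
\begin{equation}\label{eq:region}
\cR_\infty=\cR_2=Q(N,h)\ \cup\bigcup_{(\ba,b)\text{ admissible}}Q\Big(\|\ba\|+H\big(\bd(\ba,b)\big),\ b+H\big(\bd(\ba,b)\big)\Big).
\end{equation}
Moreover, fix a pair outside this set. For almost every $\phi$, every interactive scheme whose loads are at most that pair is correct on less than a fraction $1/E$ of the inputs. \hfill$\square$
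\end{theorem}

The next corollary, proved in Appendix \ref{app:cor}, gives the extreme loads. Its part (d) covers the placements excluded from Theorem \ref{th:one}.

\begin{corollary}\rm\label{cor}
In the setting of Theorem \ref{th:many}, the following hold.
\begin{itemize}
\item[(a)] The minimum downlink load in $\cR_\infty$ is $h$. It equals $u_{\max}$ if and only if $\sum_{k:\,u_k=u_{\max}}\mu_k\ge u_{\max}$.
\item[(b)] The minimum uplink load in $\cR_\infty$ is
$\displaystyle\min_{\emptyset\ne\cB\subseteq[K]}\max\Big\{L(\cB),\ \min_{k\in\cB}u_k+\mu(\cB^c)\Big\}$.
\item[(c)] If $h=u_{\max}$ and all $\mu_k\ge L_0-u_{\min}$, then $\cR_\infty=Q(L_0,u_{\max})$. This holds in particular under Condition 1 when all $r_k=r$ and all $\mu_k\ge\frac{N-r}{K-1}$.
\item[(d)] If some worker stores every batch, then $\cR_1=\cR_\infty=Q(h,h)$. \hfill$\square$
\end{itemize}
\end{corollary}

\begin{remark}[Key idea]\rm
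For achievability, one node first learns the input. It then sends the models of a set $\cJ$ of workers. To every other worker these models look like a random hash of the input, so the same symbols are used twice. This explains why \eqref{eq:H} contains a maximum and not a sum.

For the converse, a node that lacks part of the input has few possible views, so its behavior is described by a table much shorter than that of $\phi$. Such counting goes back to Shannon \cite{Sh}, and it was applied to communication protocols in, for example, \cite{Yao,DKO}. It fails as soon as some worker knows almost everything. We therefore cut each execution at that moment and show that the later traffic, in each direction, must carry the models of all workers that stay uninformed.
\end{remark}

\begin{remark}[Scope]\rm
For \emph{every} $\phi$, twice any pair in \eqref{eq:region} can be attained asymptotically, by the last statement of Lemma \ref{lem:hash}. Hence \eqref{eq:region} also gives the worst-case loads within a factor of two. The converses extend to randomized schemes by fixing the random choices. Theorem \ref{th:one}(a) uses only one output symbol per worker, so it still holds if all other output symbols are prescribed.

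We do not exhibit an explicit hard update. Structured updates, such as sums or maps acting on each coordinate separately, may be cheaper. The new corner points use tables of size exponential in $E$, so they are information-theoretic limits and not efficient algorithms.
\end{remark}

\subsection{Numerical Results}
We use the example of \cite{CWZW}, with $K=4$, $N=5$ and
\begin{equation}\label{eq:ex}
\cZ_1=\{1,3,4\},\quad\cZ_2=\{1,2,5\},\quad\cZ_3=\{2,4\},\quad\cZ_4=\{3,5\}.
\end{equation}
Here $(u_k)_k=(2,2,3,3)$ and $L_0=10/3$. Let all $\mu_k=\mu$. Then
\[
\cR_\infty=Q(10/3,3)\cup Q(5,h)\cup Q(\lambda,\lambda),
\]
where $h=\min\{3,\max\{2,2\mu\},4\mu\}$ and $\lambda=\min\{2+2\mu,\max\{3,2+\mu\}\}$.

To see this, take an admissible $(\ba,b)$ and a set $\cJ$ attaining $H(\bd(\ba,b))$, and apply \eqref{eq:facts} in Appendix \ref{app:cor}. If $|\cJ|\ge2$, both loads are at least $2+2\mu$. If $|\cJ|=1$, both are at least $\max\{3,2+\mu\}$. If $\cJ=\emptyset$, the pair lies in $Q(10/3,3)$. The next subsection attains $(\lambda,\lambda)$.

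\begin{center}
\textbf{Table I:} Pairs $(\Lu,\Ld)$ for the placement \eqref{eq:ex}\\[4pt]
\begin{tabular}{c|c|c|c}
\hline
$\mu$ & Scheme in \cite{CWZW} & One round, $(N,h)$ & Two rounds, $(\lambda,\lambda)$\\\hline
$1/4$ & $(10/3,3)$ & $(5,1)$ & $(5/2,5/2)$\\
$1/2$ & $(10/3,3)$ & $(5,2)$ & $(3,3)$\\
$1$ & $(10/3,3)$ & $(5,2)$ & $(3,3)$\\
$5/4$ & $(10/3,3)$ & $(5,5/2)$ & $(13/4,13/4)$\\
$3/2$ & $(10/3,3)$ & $(5,3)$ & $(7/2,7/2)$\\\hline
\end{tabular}
\end{center}
Thus the pair of \cite{CWZW} minimizes both loads over $\cR_\infty$ exactly when $\mu\ge3/2$.

\subsection{An Example of the Proposed Schemes}
Keep the placement \eqref{eq:ex} and let $\mu=1$.
\begin{itemize}
\item \textbf{First round}: Worker 2 sends $\bv_1+\bv_2$, worker 4 sends $\bv_3+\bv_5$, and the server broadcasts both. Worker 1 now knows $\bv$. Workers 2 and 3 each have $q^E$ candidates for $\bv$, and worker 4 has $q^{2E}$. This matches $\bd=(0,1,1,2)$ for $\ba=(0,1,0,1)$ and $b=2$.
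\item \textbf{Second round}: Worker 1 sends $\omega_4$, which the server forwards. For almost every $\phi$, only $O(E)$ of the candidates of worker 2 or worker 3 agree with $\omega_4$. A tag of $O(\log E)$ further symbols singles out the true one.
\end{itemize}
The loads tend to $(3,3)$. For general $\mu$, the same scheme gives $\max\{3,2+\mu\}$ in each direction. If instead workers 3 and 4 start by sending $\bv_2+\bv_4$ and $\bv_3+\bv_5$, then workers 1 and 2 both learn $\bv$. Delivering $(\omega_3,\omega_4)$ then gives $2+2\mu$ in each direction.

For the pair $(5,2)$ at $\mu=1$, all five values are uploaded. The server broadcasts $(\omega_3,\omega_4)$ and a tag, from which workers 1 and 2 decode $\bv$.

\section{Proof of Theorems \ref{th:one} and \ref{th:many}}\label{sec:proof}
We construct the schemes first. We then prove the converse for interactive schemes, and finally the sharper converse for one round. We use the following form of Chernoff's bound \cite[Theorem 4.4]{MU}: if $Z$ is a sum of independent $\{0,1\}$-valued random variables, then
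\begin{equation}\label{eq:chernoff}
\Pr[Z\ge x]\le2^{-x}\quad\text{for all }x\ge6\,\mathbb{E}Z.
\end{equation}

\subsection{Achievability}
The first ingredient is a standard application of Hall's theorem and algebraic network coding \cite{KM,MPEGR}. Appendix \ref{app:lin} contains a proof.

\begin{lemma}[Linear round]\rm\label{lem:lin}
Let $q>K$, and let $Ea_1,\ldots,Ea_K,Eb$ be nonnegative integers. There are linear one-round encoders with $T_k=Ea_k$ and $\Td=Eb$ such that, for each $k$, at most $q^{E\delta_k(\ba,b)}$ inputs share any value of $(\bX,\cV_k)$. \hfill$\square$
\end{lemma}

For arbitrary $q$ and real $(\ba,b)$, fix $s$ with $q^s>K$. Pad each $\bv_n$ to $E'=\lceil E/s\rceil$ symbols of $\mathbb{F}_{q^s}$, and apply the lemma over that field with lengths $\lceil E'a_k\rceil$ and $\lceil E'b\rceil$. This adds $O(1)$ symbols. Worker $k$ is left with at most $q^{sE'\delta_k}=O(q^{E\delta_k})$ candidates, and with exactly one if $\delta_k=0$.

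The second ingredient combines the double use of the models with Witsenhausen's coloring argument \cite{Wit}.

\begin{lemma}[Models as hash values]\rm\label{lem:hash}
Fix $\bx\ge\mathbf 0$. Let $W_1,\ldots,W_K$ be maps on $\Omega$, not depending on $\phi$, such that $O(q^{Ex_k})$ inputs share any value of $W_k$. For almost every $\phi$ there is a message $Y(\bv)$ of $EH(\bx)+O(\log E)$ symbols such that $(W_k(\bv),Y(\bv))$ determines $\phi_k(\bv)$ for all $k$ and $\bv$. For every $\phi$, a message of $2EH(\bx)+O(1)$ symbols suffices. \hfill$\square$
\end{lemma}
\begin{proof}
Let $\cJ$ attain $t=H(\bx)$, so that $m(\cJ)\le Et+K$. Call two distinct inputs \emph{confusable} if they have the same value of $W_k$ for some $k\notin\cJ$. Each input is confusable with at most $Cq^{Et}$ others, for a constant $C$. Let $G$ be the graph on $\Omega$ that joins confusable inputs with equal values of $\phi_\cJ$. Take a proper coloring of $G$, and let $Y(\bv)$ consist of $\phi_\cJ(\bv)$ and the color of $\bv$. For $k\in\cJ$, the message contains $\phi_k(\bv)$. For $k\notin\cJ$, the pair $(W_k,Y)$ determines $\bv$.

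Greedy coloring uses at most $Cq^{Et}+1$ colors, which proves the statement for every $\phi$. Now let $\phi$ be random. Given $\phi_\cJ(\bv)$, the inputs confusable with $\bv$ are its neighbors independently, each with probability $q^{-m(\cJ)}$. Put $D=6Cq^{Et-m(\cJ)}+2\log_2M$. By \eqref{eq:chernoff}, the degree of $\bv$ is at least $D$ with probability at most $M^{-2}$. So $\lceil D\rceil$ colors suffice with probability at least $1-1/M$. The length of $Y$ is then $m(\cJ)+\log_qD+O(1)\le Et+O(\log E)$.
\end{proof}

These two lemmas give all the corner points.
\begin{itemize}
\item For $(L_0,u_{\max})$, use the linear round with $\ba$ optimal for $L_0$ and $b=u_{\max}$. All deficiencies vanish. If $q>K$, taking $a_k=T_k/E$ from Lemma \ref{lem:CO} gives the exact lengths in Theorem \ref{th:one}(a).
\item For $(N,h)$, each $\bv_n$ is uploaded once. The server broadcasts the message of Lemma \ref{lem:hash} for $W_k=\cV_k$ and $x_k=u_k$.
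\item For admissible $(\ba,b)$, run the linear round. A worker $j$ with $\delta_j=0$ learns $\bv$. In the second round it sends the message of Lemma \ref{lem:hash} for $W_k=(\bX,\cV_k)$ and $\bx=\bd(\ba,b)$, and the server forwards it.
\end{itemize}

\subsection{Converse for Interactive Schemes}
An \emph{$\epsilon$-predictor} is a pair $(\cJ,\Lambda)$, where $\cJ\subseteq[K]$ and $\Lambda$ assigns to each input a list $\Lambda(\bv)\subseteq\F^{m(\cJ)}$ of size at most $q^{m(\cJ)-\epsilon E}$. It \emph{succeeds} on $\bv$ if $\phi_\cJ(\bv)\in\Lambda(\bv)$.

\begin{lemma}\rm\label{lem:pred}
Fix $\epsilon>0$. Consider a family of at most $\exp(Mq^{-\epsilon E/2})$ $\epsilon$-predictors that does not depend on $\phi$. For almost every $\phi$, each of them succeeds on fewer than $M/E^{K+5}$ inputs. \hfill$\square$
\end{lemma}
\begin{proof}
For a fixed predictor, the successes are independent and their expected number is at most $Mq^{-\epsilon E}$. For large $E$, \eqref{eq:chernoff} and the union bound show that the claim fails with probability at most $\exp(Mq^{-\epsilon E/2})\,2^{-M/E^{K+5}}$. This tends to zero.
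\end{proof}

Let $\cR$ be the right-hand side of \eqref{eq:region}. The admissible pairs form a closed set, and each corner depends continuously on $(\ba,b)$ and lies in $Q(\|\ba\|,b)$. By compactness, $\cR$ is closed. Fix $(\Lu,\Ld)\notin\cR$, and choose $0<\epsilon<\min\{1,\mu_1,\ldots,\mu_K\}$ with
\begin{equation}\label{eq:outside}
(\Lu+(K+1)\epsilon,\ \Ld+2\epsilon)\notin\cR.
\end{equation}
Suppose that a scheme with loads at most $(\Lu,\Ld)$ is correct on at least $M/E$ inputs. We turn it into a predictor with a short description.

\emph{Step 1: Counting views.} For a given input, let $Ea_k(\tau)$ and $Eb(\tau)$ be the numbers of symbols sent by worker $k$ and by the server in the first $\tau$ steps. Consider the inputs with prescribed values of $\ba(\tau)$ and $b(\tau)$. After $\tau$ steps, the view of worker $k$ consists of $E(N-u_k+b(\tau))$ symbols.

Now let $\cA\ni k$. The first $\tau$ steps can be replayed from the values known to the workers in $\cA$ and the string of symbols sent by the workers in $\cA^c$, taken in order of time. These are $E(N-u_\cA+\sum_{i\notin\cA}a_i(\tau))$ symbols, and they determine the view of worker $k$. Hence, on these inputs, the number of views of worker $k$ is at most
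\begin{equation}\label{eq:views}
Mq^{-E\delta_k(\ba(\tau),b(\tau))}.
\end{equation}

\emph{Step 2: Cutting the execution.} For each input, let $\sigma$ be the first $\tau\ge0$ with $\min_k\delta_k(\ba(\tau),b(\tau))\le\epsilon$. If there is no such $\tau$, let $\sigma$ be the total number of steps. The first $\sigma$ steps are \emph{early} and the others are \emph{late}. The \emph{profile} of the input is $(\ba,b_0,c,c')$, where $\ba=\ba(\sigma)$, $b_0=b(\sigma)$, and $Ec$ and $Ec'$ count the late uplink and late downlink symbols.

There are $O(E^{K+3})$ profiles. So, for large $E$, some set $\Omega'$ of at least $M/E^{K+5}$ correctly handled inputs has a common profile. For this profile we define $t$ and $\bx$ as follows.
\begin{itemize}
\item \emph{Case 1: $\Lu\ge N-\epsilon$.} Put $t=b_0+c'$ and $x_k=u_k$.
\item \emph{Case 2: $\Lu<N-\epsilon$.} Put $t=\min\{c,c'\}$, $b=b_0+c'-t$ and $\bx=\bd(\ba,b)$.
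\end{itemize}
In both cases let $\cJ=\{k\mid x_k>t+\epsilon\}$.

\emph{Step 3: We have $\mu(\cJ)>t+\epsilon$.} Suppose not. Then $H(\bx)\le t+\epsilon$. In Case 1 this gives $h\le\Ld+\epsilon$, while $N\le\Lu+\epsilon$. This contradicts \eqref{eq:outside}.

In Case 2, first suppose that $\min_k\delta_k(\ba,b_0)>\epsilon$. Then there are no late steps, so $t=0$ and $\cJ=[K]$, and $\mu(\cJ)>\epsilon$ after all. Otherwise, since $b\ge b_0$, some $j$ has $\delta_j(\ba,b)\le\epsilon$. Then $(\ba+\epsilon\mathbf 1,b+\epsilon)$ is admissible, because every term in \eqref{eq:delta} drops by at least $\epsilon$, except the zero term for $\cA=[K]$. Its deficiency vector is at most $\bx$. Its corner is therefore at most
\[
\big(\|\ba\|+t+(K+1)\epsilon,\ b+t+2\epsilon\big)
\]
in each coordinate. As $\|\ba\|+t\le\Lu$ and $b+t=b_0+c'\le\Ld$, this again contradicts \eqref{eq:outside}.

\emph{Step 4: Each worker $k\in\cJ$ has at most $Mq^{-\epsilon E}$ final views on $\Omega'$.} It suffices to show that $E(N-x_k+t)$ symbols determine the final view. In Case 1, and in Case 2 when $x_k=u_k-b$, the final view has exactly this length.

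In the remaining situation, $x_k=u_\cA-a(\cA^c)$ for some $\cA\ni k$. By the replay in Step 1, $E(N-x_k)$ symbols determine $\cV_k$ and all early steps. Given the early steps, the late uplink string determines the late downlink string. So the shorter of these two strings, which has $Et$ symbols, completes the view.

\emph{Step 5: Listing the possible broadcasts.} For each input $\bv$ we construct a list $\Gamma(\bv)$ of at most $q^{Et}$ strings, which contains the complete broadcast string whenever $\bv\in\Omega'$. In Case 1 we take all strings of length $Et$. In Case 2 we record the following maps as tables, each restricted to the arguments that occur for inputs in $\Omega'$.
\begin{itemize}
\item The workers' encoders at the early steps. Before an early step all deficiencies exceed $\epsilon$. Summing \eqref{eq:views} over the possible symbol counts, each table has $O(E^{K+1})Mq^{-\epsilon E}$ entries.
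\item The server's encoder and the scheduling rule at all steps. At a given step, their arguments are determined by the uplink string so far, whose length is less than $(N-\epsilon)E$. Each table thus has at most $2Mq^{-\epsilon E}$ entries.
\end{itemize}
The workers' encoders at the late steps are not recorded.

To form $\Gamma(\bv)$, run the early steps on $\bv$ using the tables. If $t=c'$, append to the early broadcast every string of length $Ec'$. Otherwise $t=c$. Then run the $E(c+c')$ late steps once for each of the $q^{Ec}$ possible late uplink strings, and list the resulting broadcasts. Discard any run that needs an unrecorded entry or departs from the profile. For $\bv\in\Omega'$ the true run is never discarded.

\emph{Step 6: The predictor.} Record also the decoders $\varphi_k$, $k\in\cJ$, on the views counted in Step 4. Put
\[
\Lambda(\bv)=\big\{(\varphi_k(\bX,\cV_k))_{k\in\cJ}\ \big|\ \bX\in\Gamma(\bv)\big\},
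\]
omitting any $\bX$ that needs an unrecorded entry. By Step 3, $|\Lambda(\bv)|\le q^{Et}\le q^{m(\cJ)-\epsilon E}$. So $(\cJ,\Lambda)$ is an $\epsilon$-predictor, and it succeeds on all of $\Omega'$.

This predictor is determined by the profile and by $O(E)$ tables. Each table has $O(E^{K+1})Mq^{-\epsilon E}$ entries, and each entry, argument included, has $O(E)$ symbols. The description thus has $O(E^{K+3})Mq^{-\epsilon E}$ symbols, with a constant that depends neither on the scheme nor on $\phi$. For large $E$, the family of all $\epsilon$-predictors with such a description has at most $\exp(Mq^{-\epsilon E/2})$ members. By Lemma \ref{lem:pred}, for almost every $\phi$ the supposed scheme does not exist. Since $\cR$ is closed, this also gives $\cR_\infty\subseteq\cR$, and Theorem \ref{th:many} is proved.

\subsection{Converse for One-Round Schemes}
The bounds in Theorem \ref{th:one}(a) are exact, so we must detect the loss of a single symbol. The following lemma does this without counting decoders.

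\begin{lemma}\rm\label{lem:pair}
Let $W$ be a fixed map on $\Omega$ taking at most $M/2$ values, and let $j\in[K]$. The probability that $\phi_j$ agrees with some function of $W$ on more than $9M/10$ inputs is at most $e^{-M/200}$. \hfill$\square$
\end{lemma}
\begin{proof}
Split each fiber of $W$ into pairs, leaving over at most one input per fiber. This gives $n\ge M/4$ disjoint pairs. The map $\phi_j$ separates each pair independently with probability at least $1/2$. Any function of $W$ differs from $\phi_j$ at least once on each separated pair. So the event requires fewer than $M/10\le0.4n$ separated pairs. By Hoeffding's inequality, its probability is at most $e^{-2(0.1)^2n}\le e^{-M/200}$.
\end{proof}

Consider a one-round scheme that violates one of the two bounds in Theorem \ref{th:one}(a). In either case $\Tu\le NE$. Since $r_k\le N-1$, each encoder $\psi_k$ has at most $Mq^{-E}$ arguments. The lengths $T_k$ and the workers' encoders can therefore be chosen in only $\exp(o(M))$ ways.
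\begin{itemize}
\item Suppose that $\Tu<\lceil EL_0\rceil$, and hence $\Tu<EL_0$. By \eqref{eq:LP}, some nonempty $\cA$ has $T(\cA^c)\le Eu_\cA-1$. Pick $j\in\cA$, and let $W$ consist of the values known to the workers in $\cA$ and the messages $(\bX_k)_{k\notin\cA}$. Then $W$ takes at most $M/q$ values, and it determines $\bX$ and $\cV_j$.
\item Suppose that $\Td<Eu_{\max}$ and $\Tu\le NE-2\log_qE$. Pick $j$ with $u_j=u_{\max}$, and let $W=(\bX,\cV_j)$. Again $W$ takes at most $M/q$ values. The server's encoder has at most $M/E^2$ arguments, and its values have at most $NE$ symbols. It can thus be chosen in $\exp(O(M/E))$ ways.
\end{itemize}
In both cases the output of worker $j$ is a function of $W$, and $(j,W)$ belongs to a family of size $\exp(o(M))$ that does not depend on $\phi$. Lemma \ref{lem:pair} and the union bound prove part (a).

For part (b), take a pair outside the closed set $Q(L_0,u_{\max})\cup Q(N,h)$, and increase both coordinates slightly so that it stays outside. If $\Lu<N$, part (a) excludes it for almost every $\phi$. If $\Lu\ge N$, then $\Ld<h$, and Theorem \ref{th:many} with Corollary \ref{cor}(a) excludes it. This proves Theorem \ref{th:one}.

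\section{Conclusion}\label{sec:end}
We determined the uplink--downlink region of DMTL for every placement and almost every global update, for long updates and models of proportional length. In one round, if no worker stores everything, full recovery cannot be improved unless essentially all the data is uploaded. A second round can lower both loads, and further rounds give no additional gain. It remains open to find explicit global updates that meet these converse bounds on every placement, and to close the factor of two for worst-case updates.

\appendices
\section{Proof of Lemma \ref{lem:lin}}\label{app:lin}
Write the uplink as $\mathbf{P}\bv$, where $\mathbf{P}$ has $NE$ columns and $Ea_i$ rows for each worker $i$. An entry is a separate indeterminate if the worker of its row knows the symbol of its column, and is zero otherwise. Let $\mathbf{P}^{(k)}$ consist of the $Eu_k$ columns unknown to worker $k$, and put $e_k=\max_{\cA\ni k}(u_\cA-a(\cA^c))$.

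Take a set $\mathcal{C}$ of columns of $\mathbf{P}^{(k)}$, and let $\cA$ be the set of workers that know none of these symbols. Then $k\in\cA$ and $|\mathcal{C}|\le Eu_\cA$. The columns in $\mathcal{C}$ have indeterminates in $Ea(\cA^c)\ge|\mathcal{C}|-Ee_k$ rows. By the deficiency form of Hall's theorem, $\mathbf{P}^{(k)}$ has $E(u_k-e_k)$ indeterminates in distinct rows and columns. It therefore has a nonzero minor of this order, where a minor of order zero is $1$.

The product of these $K$ minors has degree at most $K<q$ in each indeterminate, so it is nonzero at some point over $\F$. Fix $\mathbf{P}$ at such a point.

Let the server send $\mathbf{B}\mathbf{P}\bv$, where $\mathbf{B}$ has $Eb$ rows. With the entries of $\mathbf{B}$ as indeterminates, $\mathbf{B}\mathbf{P}^{(k)}$ has a nonzero minor of order $E\min\{b,u_k-e_k\}$. This minor has degree at most one in each entry of $\mathbf{B}$. As before, one choice of $\mathbf{B}$ over $\F$ keeps all $K$ minors nonzero. The kernel of $\mathbf{B}\mathbf{P}^{(k)}$ then has dimension at most $E\max\{u_k-b,e_k\}=E\delta_k(\ba,b)$, as required.

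\section{Proof of Corollary \ref{cor}}\label{app:cor}
Let $\delta_j(\ba,b)=0$, and let $\cJ$ attain $t=H(\bd(\ba,b))$. We may assume that $j\notin\cJ$. We claim that
\begin{equation}\label{eq:facts}
\min\{\|\ba\|,b\}+t\ge\max\Big\{h,\ u_j+\mu(\cJ),\ \max_{k\notin\cJ}u_k\Big\}\qquad\text{and}\qquad\|\ba\|+t\ge L(\cJ^c).
\end{equation}
By \eqref{eq:delta} with $\cA=\{k\}$, we have $u_k\le\delta_k+\min\{\|\ba\|,b\}$ for all $k$. Applying $H$ gives the bound by $h$. The other two bounds follow from $t\ge\mu(\cJ)$ and from $\delta_k\le t$ for $k\notin\cJ$.

For the second inequality, add $t$ to $a_j$. The constraints of \eqref{eq:LP} with $j\in\cA$ hold because $\delta_j=0$. Every other constraint for $\cB=\cJ^c$ was short by at most $t$, and its left-hand side has now increased by $t$.

(a) By \eqref{eq:region} and \eqref{eq:facts}, the minimum downlink load is $h$. By \eqref{eq:H}, we have $h\le u_{\max}$, with strict inequality exactly when the set $\cJ=\{k\mid u_k=u_{\max}\}$ has $\mu(\cJ)<u_{\max}$.

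(b) The lower bound follows from \eqref{eq:facts} with $\cB=\cJ^c$. The corner $(N,h)$ does no better, since the term for $\cB=[K]$ equals $L_0\le N$.

Conversely, fix $\cB$. Let $\ba'$ attain $L(\cB)$, and let $j\in\cB$ minimize $u_j$. For any set $\mathcal{D}$ of batches missing at worker $j$, the workers storing some batch of $\mathcal{D}$ have total $\ba'$-weight at least $|\mathcal{D}|$, by \eqref{eq:LP}. By the max-flow min-cut theorem, we can split a unit weight for each batch missing at $j$ among the workers storing it, so that worker $i$ receives a total $a_i\le a_i'$. Then $\|\ba\|=u_j$ and $\delta_j(\ba,N)=0$. Also $\delta_k(\ba,N)\le\|\ba'\|-\|\ba\|=L(\cB)-u_j$ for $k\in\cB$. Taking $\cJ=\cB^c$ in \eqref{eq:H} gives an uplink load of at most $\max\{L(\cB),u_j+\mu(\cB^c)\}$.

(c) Every term in (b) with $\cB\ne[K]$ is at least $u_{\min}+\min_k\mu_k\ge L_0$. So the achievable pair $(L_0,u_{\max})$ minimizes both loads. In the special case, $L_0-u_{\min}=\frac{N-r}{K-1}$ and $\sum_k\mu_k\ge N-r$.

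(d) The pair $(\mathbf 0,0)$ is admissible and has corner $(h,h)$. Its first round is empty, so it needs only one round. By \eqref{eq:facts} and $h\le N$, every other corner lies in $Q(h,h)$.

\end{document}
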